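Claude

*Autonomous unpublished manuscript*

*Technical communique*

# A short analysis of value set iteration for Markov decision processes

**Abstract.** This communique gives a short proof of the convergence theorem for Chang's value set iteration (VSI). The linear rate, finite termination and ε-optimality all follow from one inequality for the ordinary Bellman operator, and the randomized version needs only a symmetry argument. Two published assertions cannot be proved at full strength, because they are false: that VSI is never slower than value iteration from a common initial function, and that sampling gives a distribution-free exponential rate. We give counterexamples with two states and one state, respectively, and prove a best possible replacement for each assertion. All other assertions of the published theorems are proved in the same or a stronger form.

*Keywords:* Markov decision processes; Value iteration; Dynamic programming; Exchangeability

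## 1. Introduction

Let $(X,A,P,R)$ be a Markov decision process (MDP) with finitely many states $x\in X$, finite nonempty action sets $A(x)$, rewards $R(x,a)$, transition probabilities $P^a_{xy}$ and discount factor $\gamma\in(0,1)$. Write $\Pi$ for the set of deterministic stationary policies and $V^\pi(x)$ for the expected discounted reward of $\pi\in\Pi$ from $x$. The problem is to compute $V^*:=\max_{\pi\in\Pi}V^\pi$. In the space $B(X)$ of real functions on $X$, maxima and inequalities are pointwise, and $\|\cdot\|$ is the maximum norm.

For $u\in B(X)$, put
$$L_\pi(u)(x):=R(x,\pi(x))+\gamma\sum_{y\in X}P^{\pi(x)}_{xy}u(y),\qquad L(u):=\max_{\pi\in\Pi}L_\pi(u).$$
Value iteration (VI) is the recursion $U_{k+1}=L(U_k)$. We assume only the following textbook fact (Puterman, 1994, Chapter 6): *$L_\pi$ and $L$ are monotone $\gamma$-contractions of $B(X)$, with fixed points $V^\pi$ and $V^*$, respectively.*

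Chang (2014) introduced value set iteration (VSI), which raises the current iterate to the value functions of a set of policies before applying $L$. Improving a Bellman update by a lower bound on $V^*$ has also been studied in reinforcement learning (Zhao & Xu, 2021). Chang's paper has two principal results: a five-part convergence theorem (Theorem 2 there) and a probabilistic rate for sampled policies (Theorem 4 there, supported by Theorem 3). Its proofs are the only ones we know for these statements. They use a contraction and fixed-point analysis of a new operator, the improvement theorem for policy switching (Chang, Givan, & Chong, 2004), and a bound from scenario design (Campi & Calafiore, 2009).

The proofs below invoke none of these three results. They settle the published statements as follows.

| Statement in Chang (2014) | Outcome here |
|---|---|
| Theorem 2(1)–(4) | Proved in full, with $\epsilon$ improved to $\gamma\epsilon$ in (2) |
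| Theorem 2(5) | False in general; proved for $V_0\le V^*$, with a necessary and sufficient condition for other $V_0$ |
| Theorem 3 | Proved in full, for arbitrary policy sets |
| Theorem 4 | False in general; the best bound is $1/((k+2)N+1)$ in place of $(N+1)^{-(k+1)}$ |

Two of our devices are classical. The passage from a Bellman residual to the loss of a greedy policy is that of Williams and Baird (1994). The symmetry argument comes from the theory of exceedances (Gumbel & von Schelling, 1950), and with one test sample it gives the bound that Chang quotes from Campi and Calafiore. Both arguments are written out in full.

## 2. Analysis of value set iteration

### 2.1. General framework

For $u\in B(X)$ and $\Delta\subseteq\Pi$, let $u^\Delta$ be the pointwise maximum of $u$ and the functions $V^\pi$, $\pi\in\Delta$. In particular, $u^\emptyset=u$. Chang's operator is then
$$T(u,\Delta)=L(u^\Delta).$$

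**Lemma 1.** *Let $u,g\in B(X)$ and $\Delta\subseteq\Pi$.*

1. *If $\pi\in\Delta$ or $u\ge V^\pi$, then $T(u,\Delta)\ge V^\pi$.*
2. *If $g\ge V^\pi$ for all $\pi\in\Delta$, then $\|L(g)-T(u,\Delta)\|\le\gamma\|g-u\|$.*

**Proof.** In (1) we have $u^\Delta\ge V^\pi$, so $L(u^\Delta)\ge L_\pi(V^\pi)=V^\pi$. In (2), at each $x$ either $u^\Delta(x)=u(x)$ or $u(x)<u^\Delta(x)\le g(x)$. Hence $\|g-u^\Delta\|\le\|g-u\|$, and the claim follows because $L$ is a $\gamma$-contraction. ∎

Part (2) is a special case of Chang's contraction inequality. The simplification is that this case suffices, since it applies to the next iterate as well as to $g=V^*$.

**Value set iteration (VSI)** (Chang, 2014)

1. **Initialization:** Fix $\epsilon>0$ and $V_0\in B(X)$.
2. **Loop:** For $k=0,1,\ldots$, choose $\Delta_k\subseteq\Pi$ and put $V_{k+1}=T(V_k,\Delta_k)$. Stop if
$$\|V_{k+1}-V_k\|\le\epsilon\,\frac{1-\gamma}{2\gamma}.\tag{1}$$

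Statements about all $k$ refer to the recursion continued past the stopping time. In the next theorem, the parts are numbered as in Chang's Theorem 2.

**Theorem 2.** *Let $\{V_k\}$ be generated by VSI with any $V_0$ and any $\{\Delta_k\}$. Let $\pi_k$ be greedy for $V_{k+1}$, that is, $L_{\pi_k}(V_{k+1})=L(V_{k+1})$.*

1. *$\|V^*-V_k\|\le\gamma^k\|V^*-V_0\|$. If $V_0=0$, this is at most $\gamma^k\max_{x,a}|R(x,a)|/(1-\gamma)$.*
2. *If the test (1) holds at $k$, then $\|V^*-V^{\pi_k}\|\le\gamma\epsilon$.*
3. *The test (1) holds for all sufficiently large $k$.*
4. *$V_{k+1}\ge V^\pi$ for every $\pi\in\Delta_0\cup\cdots\cup\Delta_k$.*
5. *Let $U_k:=L^k(V_0)$ and $\bar U_k:=L^k(\max\{V_0,V^*\})$. Then $U_k\le V_k\le\bar U_k$. In particular, if $V_0\le V^*$, then $V_k\le V^*$ and*
$$\|V^*-V_k\|\le\|V^*-U_k\|.\tag{2}$$

**Proof.** By Lemma 1(1), $\pi\in\Delta_j$ gives $V_{j+1}\ge V^\pi$, and every later step preserves this inequality. This is part 4.

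We may therefore apply Lemma 1(2), with $u=V_k$ and $\Delta=\Delta_k$, to both $g=V^*$ and $g=V_{k+1}$:
$$\|V^*-V_{k+1}\|\le\gamma\|V^*-V_k\|,\tag{3}$$
$$\|L(V_{k+1})-V_{k+1}\|\le\gamma\|V_{k+1}-V_k\|.\tag{4}$$
Iterating (3) gives part 1, since $\|V^*\|\le\sum_{t\ge0}\gamma^t\max_{x,a}|R(x,a)|$. Thus $\{V_k\}$ converges, which gives part 3.

For part 2, put $v=V_{k+1}$ and $w=L(v)=L_{\pi_k}(v)$. By (1) and (4), $\|w-v\|\le\epsilon(1-\gamma)/2$. Each $f\in\{V^*,V^{\pi_k}\}$ is fixed by a $\gamma$-contraction that sends $v$ to $w$, so
$$\|f-w\|\le\gamma\|f-v\|\le\gamma\|f-w\|+\gamma\epsilon(1-\gamma)/2.$$
Both functions are thus within $\gamma\epsilon/2$ of $w$, and hence within $\gamma\epsilon$ of each other.

Part 5 is an induction, with the case $k=0$ immediate. Since $\bar U_k\ge V^*\ge V^\pi$ for every $\pi$, the inequalities $U_k\le V_k\le\bar U_k$ imply $U_k\le (V_k)^{\Delta_k}\le\bar U_k$. Applying $L$ completes the step. If $V_0\le V^*$, then $\bar U_k=V^*$, and (2) follows. ∎

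Part 5 cannot be improved. The choice $\Delta_j\equiv\emptyset$ gives $V_k=U_k$, and $\Delta_j\equiv\Pi$ gives $V_k=\bar U_k$ for $k\ge1$. Consequently, for given $V_0$ and $k\ge1$, *inequality (2) holds for every $\{\Delta_j\}$ if and only if $\|V^*-\bar U_k\|\le\|V^*-U_k\|$.*

Chang's Theorem 2(5) asserts (2) without any condition, but this fails even for $V_0=0$. Take two states with one action each, rewards $R=(1,-1)$, and all transition probabilities equal to $1/2$. Then
$$L(u)=R+\gamma\,\frac{u(1)+u(2)}2,\qquad V^*=R.$$
With $V_0=0$ and $\Delta_j\equiv\Pi$, we obtain
$$U_k=V^*,\qquad V_k=V^*+\gamma^k/2\qquad(k\ge1).$$
Thus VI is exact after one step, whereas VSI never is.

For $\gamma<1/2$ and $k=0$, this example also violates the step $\|L(V_{k+1})-V_{k+1}\|\le\|L(V_{k+1})-L(V_k)\|$ in the published proof of part 2: the two sides are $\gamma(1-\gamma)/2$ and $\gamma^2/2$. Inequality (4) avoids that step.

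### 2.2. Example: sampled policies and policy switching

For nonempty $\Delta$, the switching policy $\pi_{\rm ps}(\Delta)$ acts at $x$ like a member of $\Delta$ whose value at $x$ is largest.

**VSI with policy switching (VSI–PS)** (Chang, 2014)

1. **Initialization:** Fix $\epsilon$, $V_0$, an integer $N\ge1$ and a distribution $d$ on $\Pi$.
2. **Loop:** Run VSI with $\Delta_k$ consisting of $N$ fresh independent samples from $d$, the policy $\pi_{\rm ps}(\Delta_{k-1})$ if $k\ge1$, and any further policies.

Put $\Phi_k:=\max\{V^\pi:\pi\in\Delta_0\cup\cdots\cup\Delta_k\}$. Chang's Theorem 3 states that $\Phi_k\le V_{k+1}\le V^*$ when $V_0$ is the value function of a policy. This is contained in Theorem 2(4) and (5), which use no property of policy switching.

Fix a distribution $\delta$ on $X$ and write $V^\pi_\delta:=\sum_xV^\pi(x)\delta(x)$. Let $Z_1,Z_2,\ldots$ be test policies drawn from $d$, independently of each other and of the algorithm's samples. For $k\ge0$ and $r\ge1$, define
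$$q_{k,r}:=\Pr\Big\{V^{Z_i}_\delta>\sum_{x\in X}\Phi_k(x)\delta(x)\ \text{ for all } i=1,\ldots,r\Big\}.$$
In this notation, Chang's Theorem 4 claims that
$$q_{k+1,1}\le(N+1)^{-(k+1)}\tag{5}$$
for all $d$, $\delta$ and $k\ge0$. We first prove the bounds that do hold, and then determine exactly when (5) is valid.

**Theorem 3.** *For VSI–PS, with $n=(k+1)N$, the following hold for all $d$ and $\delta$.*

1. *$q_{k,r}\le\binom{n+r}{r}^{-1}$. In particular,*
$$q_{k,1}\le\frac1{(k+1)N+1},\qquad q_{k,k+1}\le\Big(\frac1{N+1}\Big)^{k+1}.\tag{6}$$
2. *$q_{k,1}\le(1-p)^n$, where $p>0$ is the $d$-probability of the policies that maximize $V^\pi_\delta$ over the support of $d$.*

**Proof.** Call $V^\pi_\delta$ the score of $\pi$. The $n$ samples from iterations $0,\ldots,k$ and the $r$ test policies are $n+r$ independent draws from $d$. For a set $S$ of $r$ of their indices, let $E_S$ be the event that every draw in $S$ scores strictly more than every draw outside $S$. These $\binom{n+r}{r}$ events are disjoint and, by symmetry, equally likely. Since $\Phi_k$ dominates the value function of every sample, the event defining $q_{k,r}$ is contained in $E_S$ with $S$ the set of test indices. This gives the general bound.

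For (6), take $r=1$ and $r=k+1$. In the second case $\binom{r(N+1)}{r}\ge(N+1)^r$, as one sees by choosing one index from each of $r$ blocks of size $N+1$.

For part 2, a test policy can outscore all the samples only if no sample is a maximizer, which has probability $(1-p)^n$. ∎

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $N\ge1$.*

1. *For all $k$ and $r$, the bound in Theorem 3(1) is the supremum of $q_{k,r}$ over all instances of VSI–PS.*
2. *Inequality (5) holds for all instances if and only if $k=0$ or $k=N=1$.*
3. *There is a single instance for which $(N+1)^{k+1}q_{k+1,1}\to\infty$ as $k\to\infty$.*

**Proof.** Take one state and actions $a=0,\ldots,m-1$, where action $a$ has reward $a$ and hence value $a/(1-\gamma)$. Let $d$ be uniform, let $V_0=0$, and use no further policies. Policy switching returns the largest action in its set, so $\Phi_k$ is the value of the largest of the $n=(k+1)N$ samples. Thus $q_{k,r}$ equals the common probability of the events $E_S$.

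One of these events occurs whenever the $n+r$ draws are distinct. This has probability at least $1-\binom{n+r}{2}/m$, so letting $m\to\infty$ proves part 1.

By part 1, (5) holds for all instances exactly when $(N+1)^{k+1}\le(k+2)N+1$. This is true for $k=0$ and for $k=N=1$. In every other case $\binom{k+1}{2}N>1$, and so
$$(N+1)^{k+1}\ge1+(k+1)N+\binom{k+1}{2}N^2>1+(k+2)N.$$
This proves part 2.

Finally, conditioning on $Z_1$ in the same example gives
$$q_{k+1,1}=\frac1m\sum_{a=0}^{m-1}\Big(\frac am\Big)^{(k+2)N}\ge\frac1m\Big(1-\frac1m\Big)^{(k+2)N}.\tag{7}$$
Any $m$ with $(N+1)(1-1/m)^N>1$ now gives part 3. ∎

For a numerical instance, take $m=4$, $N=1$ and $k=3$. By (7), the left side of (5) is $(1+32+243)/4096=276/4096$, while the right side is $256/4096$.

The published proof of (5) bounds the probability of an intersection by a product of probabilities. The events involved share the same test policy and need not be independent. By (6), the constant $(N+1)^{-(k+1)}$ is valid when $k+1$ independent test policies must all succeed.

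The failure of (5) persists under three other readings of the claim.

- **Conditioning on the samples.** An almost sure bound on the conditional probability would imply (5) by averaging.
- **Enforcing the stopping test.** On the event counted in (7), the best action has not been sampled, so the iterates increase strictly and stay below $V^*$. Only finitely many sample paths are involved. For small $\epsilon$, the algorithm has therefore not stopped on any of them.
- **Replacing $\Phi_k$ by $V_{k+1}$.** In the example, induction gives $\Phi_k\le V_{k+1}\le\Phi_k+(k+1)(m-1)$. Distinct policy values differ by at least $1/(1-\gamma)$. For fixed $k$ and $m$, and $\gamma$ close to $1$, the event is therefore unchanged.

## 3. Concluding remark

The guarantees that VSI shares with VI rest on the fact that both $V^*$ and $V_{k+1}$ dominate the policy values inserted at step $k$. Sampling adds a guarantee that is independent of $\gamma$. Its best distribution-free form has order $1/(kN)$, while Theorem 3(2) gives exponential decay at a rate that depends on $d$.

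A similar exponential rate is stated for policy set iteration in Chang (2013). That algorithm includes a policy improvement step, so our one-state example does not decide the claim, and we make no assertion about it.

## References

Campi, M. C., & Calafiore, G. C. (2009). Notes on the scenario design approach. *IEEE Transactions on Automatic Control*, *54*, 382–385.

Chang, H. S. (2013). Policy set iteration for Markov decision processes. *Automatica*, *49*, 3687–3689.

Chang, H. S. (2014). Value set iteration for Markov decision processes. *Automatica*, *50*, 1940–1943.

Chang, H. S., Givan, R. L., & Chong, E. K. P. (2004). Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, *14*, 309–341.

Gumbel, E. J., & von Schelling, H. (1950). The distribution of the number of exceedances. *Annals of Mathematical Statistics*, *21*, 247–262.

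Puterman, M. L. (1994). *Markov decision processes: discrete stochastic dynamic programming*. New York: Wiley.

Williams, R. J., & Baird, L. C., III (1994). Tight performance bounds on greedy policies based on imperfect value functions. In *Proceedings of the Tenth Yale Workshop on Adaptive and Learning Systems*.

Zhao, L., & Xu, W. (2021). Faster reinforcement learning with value target lower bounding. Preprint.
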